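# Exact Posterior Sampling with Gaussian Sum Queries Can Require an Exponential Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private Hamiltonian Monte Carlo (DP-HMC) sees the data only through sums perturbed with Gaussian noise. It approaches the exact posterior as its number of iterations, and hence its privacy budget, grows. We study how fast any algorithm of this kind can do so, when the budget is computed by composition and must hold on every run. We consider a standard Gaussian prior on $\mathbb R^d$ and concave $b$-Lipschitz log-likelihoods with $b\le1$. Here one exact posterior sample is known to be as private as a Gaussian mechanism with budget $2b^2$. For large $d$ and datasets with at least a constant times $\sqrt d/b$ rows, we prove two results. First, in some such models, producing an exact sample on every dataset requires budget $b^2e^{\Omega(d)}$. Second, for $e^{-d}\le\alpha\le1/2$, the worst-case budget for total variation error $\alpha$ is $\Theta(b^2\ln(d/\alpha))$, and the lower bound already holds for robust linear regression. The obstruction is a complex zero of the marginal likelihood. The bounds do not cover amplification by subsampling or by hiding intermediate states.

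## 1 Introduction

There are two common routes to Bayesian inference under differential privacy (DP) [8]. One releases an exact posterior sample and relies on its randomness [10, 22]. This guarantee concerns an ideal sampler, and a Markov chain inherits it only through a convergence bound [3]. The other adds noise whenever the algorithm reads the data, and composes the privacy costs. The DP-penalty algorithm [24] and the DP-HMC algorithm of Räisä, Koskela and Honkela [19] take the second route while keeping the exact posterior invariant, provided that no log-likelihood ratio is clipped. Their privacy cost grows with the length of the chain. This leaves open whether a better algorithm built from the same noisy sums could deliver a posterior sample at the privacy cost of the sample itself.

We show that in general it cannot, even in strongly log-concave models where no clipping is needed. We allow any adaptive sequence of sums with Gaussian noise and unlimited computation, under a budget that holds on every run. Let the prior be standard Gaussian and the log-likelihood concave and $b$-Lipschitz, with $b\le1$. Let $d$ be large and the number of rows at least a constant times $\sqrt d/b$. An exact sample then has privacy cost at most $2b^2$, but producing one on every dataset can require budget $b^2e^{\Omega(d)}$ (Theorem 3.8). Total variation error $\alpha\in[e^{-d},1/2]$ can require budget of order $b^2\ln(d/\alpha)$ (Theorem 3.5), which a Langevin algorithm attains (Theorem 4.1). For comparison, the accounting of DP-HMC charges order $b^2d$ before the chain forgets its starting point (Proposition 4.3).

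The closest earlier work is that of Ganesh, Thakurta and Upadhyay [9]. They bound the privacy cost of a whole Langevin trajectory and note that their bound is tight up to logarithmic factors. Our upper bound is a variant of theirs. To our knowledge, it was not known that a logarithm is necessary, or that exactness is costly. Hidden-state analyses [2, 7] give bounds for particular algorithms that stay finite over time, and our results show that no redesign of the queries lets composition match them. Lower bounds for sampling with stochastic gradients [4, 5] obtain their dependence on accuracy from ill-conditioning or adversarial noise, and do not allow arbitrary queries of the rows. Steinke [21] and Leeman and Manurangsi [13] give algorithms for private selection from Gaussian queries that need not be sums. Known selection lower bounds in distributed models [6] do not concern log-concave targets.

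Our proofs borrow the two-party view of DP [15] and the factorisation norm method of communication complexity [14]. As in the theory of Yang and Lee [23], the hardness comes from a complex zero of a normalising constant. We hide the parameter in which this zero occurs in the inner product of two rows, so that no query of a single row can see it.

## 2 Background

Section 2.1 defines the algorithms that our bounds cover, and Section 2.2 defines the sampling problem. Section 2.3 recalls the Fourier analysis needed for the proofs.

### 2.1 Gaussian Sum Algorithms

A dataset $X\in\mathcal X^n$ has $n$ rows, and neighbouring datasets differ in one row. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $P(\mathcal M(X)\in S)\le e^\epsilon P(\mathcal M(X')\in S)+\delta$ for all neighbours $X,X'$ and measurable $S$. A composition of Gaussian mechanisms with sensitivities $\Delta_i$ and noise variances $\sigma_i^2$ is $(\epsilon,\delta_\mu(\epsilon))$-DP [20], where

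$$\delta_\mu(\epsilon)=\frac12\left(\operatorname{erfc}\frac{\epsilon-\mu}{2\sqrt\mu}-e^\epsilon\operatorname{erfc}\frac{\epsilon+\mu}{2\sqrt\mu}\right),\qquad \mu=\sum_i\frac{\Delta_i^2}{2\sigma_i^2}.$$

We measure privacy cost by $\mu$, and absorb the noise scale into the query.

**Definition 2.1.** A *Gaussian sum algorithm* draws a data-independent random seed and runs for a finite number $k$ of rounds. In round $i$ it chooses a function $g_i\colon\mathcal X\to\mathbb R^{d_i}$, depending measurably on the seed and the earlier answers, and receives

$$a_i=\sum_{x\in X}g_i(x)+\mathcal N(0,I).$$

Its output is a measurable function of the seed and the answers. It has *budget* $\mu$ if, on every run,

$$\frac12\sum_{i=1}^k\|g_i(x)-g_i(x')\|^2\le\mu\qquad\text{for all }x,x'\in\mathcal X.\tag{1}$$

DP-HMC is a Gaussian sum algorithm, and the parameter $\mu$ in its privacy theorem [19, Theorem 3.5] is a budget. The same holds for DP-penalty and for full-batch noisy gradient methods. The definition allows any clipping rule, any acceptance test computed from noisy sums, and adaptive noise levels. Condition (1) is imposed on each pair of rows separately, so it also covers individual privacy accounting [12].

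### 2.2 Posterior Sampling

**Definition 2.2.** A model is *$b$-regular* if its prior is $\mathcal N(0,I_d)$ and $\theta\mapsto\ln p(x\mid\theta)$ is concave and $b$-Lipschitz for every $x\in\mathcal X$. An algorithm has *error* $\alpha$ if, for every $X\in\mathcal X^n$, the law of its output is within total variation (TV) distance $\alpha$ of the posterior $\pi_X$.

In such a model, DP-HMC with clip bounds at least $b$ never clips. The posterior itself is private by the following result.

**Theorem 2.3** (Gopi, Lee and Liu [10, Theorem 4.1]). Let $U,U'$ be 1-strongly convex on $\mathbb R^d$, with $U-U'$ being $L$-Lipschitz. The distributions $P\propto e^{-U}$ and $P'\propto e^{-U'}$ satisfy $P(S)\le e^\epsilon P'(S)+\delta_{L^2/2}(\epsilon)$ for all measurable $S$ and $\epsilon>0$.

Taking $L=2b$ shows that one exact sample from a $b$-regular posterior is $(\epsilon,\delta_{2b^2}(\epsilon))$-DP, for every $d$ and $n$.

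### 2.3 The Spectral Norm

Every $F\colon\{\pm1\}^N\to\mathbb C$ has an expansion $F(z)=\sum_{I\subset[N]}\hat F(I)\prod_{j\in I}z_j$. Its *spectral norm* is $\|F\|_A=\sum_I|\hat F(I)|$, and $\|FF'\|_A\le\|F\|_A\|F'\|_A$. We write $uv$ for the coordinatewise product of $u,v\in\{\pm1\}^N$, and set

$$T(z)=\frac1N\sum_{j=1}^N z_j.$$

Then $\|T\|_A=1$ and $T(uv)=u^\top v/N$. Expectations over the cube are uniform.

For real $F$, the *witness* of $F$ is the function $w$ with $\hat w(I)=\operatorname{sign}\hat F(I)$. By Parseval's identity,

$$E[wF]=\|F\|_A,\qquad E[w^2]\le2^N.\tag{2}$$

## 3 Lower Bounds

Section 3.1 shows that the output probabilities of a Gaussian sum algorithm correlate weakly with every witness. Section 3.2 shows that posterior probabilities can have exponentially large spectral norm. Sections 3.3 and 3.4 combine these facts in two models.

### 3.1 Factorising the Output Distribution

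We call datasets $X(u,v)$, indexed by $u,v\in\{\pm1\}^N$, an *$m$-split family* if at most $m$ row positions depend only on $u$, at most $m$ others depend only on $v$, and the rest are constant.

**Lemma 3.1.** Let $X(u,v)$ be an $m$-split family and let $S_u\subset\mathbb R^d$ be measurable sets. Let $Q(u,v)$ be the probability that a Gaussian sum algorithm with budget $\mu$ outputs a point of $S_u$ on input $X(u,v)$. If $|\hat w(I)|\le1$ for all $I$, then

$$|E[w(uv)Q(u,v)]|\le e^{4m^2\mu}.$$

*Proof.* Fix $(u_0,v_0)$. As the queries are sums,

$$\sum_{x\in X(u,v)}g_i(x)=\sum_{x\in X(u_0,v_0)}g_i(x)+\Delta_i(u)+\Delta_i'(v),$$

where $\Delta_i(u)$ and $\Delta'_i(v)$ each collect at most $m$ row differences. By (1) and the triangle inequality, $\sum_i\|\Delta_i(u)\|^2\le2m^2\mu$, and likewise for $\Delta_i'(v)$.

Generate the answers as $a_i=\sum_{x\in X(u_0,v_0)}g_i(x)+\xi_i+\xi_i'$. Given the past, let $\xi_i\sim\mathcal N(\Delta_i(u),I/2)$ and $\xi_i'\sim\mathcal N(\Delta_i'(v),I/2)$ be independent. This reproduces the run on $X(u,v)$. The queries and the output $\theta$ are now fixed functions of the seed, $\xi$ and $\xi'$, and only the law of these variables depends on $(u,v)$.

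Let $P_0$ be this law for $(u_0,v_0)$. The law for $(u,v)$ has density $L_uL_v'$ with respect to $P_0$, where

$$L_u=\exp\sum_i\left(2\Delta_i(u)^\top\xi_i-\|\Delta_i(u)\|^2\right),$$

and $L_v'$ is defined in the same way from $\Delta'$ and $\xi'$. We have

$$L_u^2=\exp\Big(\sum_i\big(4\Delta_i(u)^\top\xi_i-4\|\Delta_i(u)\|^2\big)\Big)\exp\Big(2\sum_i\|\Delta_i(u)\|^2\Big).$$

The first factor is the last term of a $P_0$-martingale with mean one. Hence $E_0L_u^2\le e^{4m^2\mu}$, and the same holds for $L_v'$.

Set $A(u)=1_{S_u}(\theta)L_u$ and $B(v)=L_v'$, so that $Q(u,v)=E_0[A(u)B(v)]$. Expanding $w$ gives

$$E[w(uv)Q(u,v)]=\sum_I\hat w(I)\,E_0[\hat A(I)\hat B(I)].$$

By the Cauchy–Schwarz inequality and Parseval's identity, its modulus is at most $(E_uE_0A(u)^2)^{1/2}(E_vE_0B(v)^2)^{1/2}\le e^{4m^2\mu}$. ∎

**Corollary 3.2.** In the setting of Lemma 3.1, let $N\ge20$. Let $\pi_{u,v}$ be distributions with $\pi_{u,v}(S_u)=F(uv)$ and $\|F\|_A\ge(5/4)^N$. If the output on each $X(u,v)$ is within TV distance $2^{1-N/2}$ of $\pi_{u,v}$, then $\mu\ge N/(20m^2)$.

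*Proof.* Let $w$ be the witness of $F$. By (2), $E|w|\le2^{N/2}$, so

$$e^{4m^2\mu}\ge E[w(uv)Q(u,v)]\ge\|F\|_A-2\ge(5/4)^N-2\ge e^{N/5}.\qquad∎$$

### 3.2 Zeros of the Marginal Likelihood

A posterior probability is a ratio whose denominator is the marginal likelihood. We say that a pair of entire functions $(Z_0,Z)$ has a *$B$-pole* if:

- $|Z_0|\le B$ and $|Z|\le B$ on the disc $|t|\le2$;
- $Z$ has no zero in $[-1,1]$;
- there is $\zeta\in\mathbb C$ with $|\zeta|\le1/10$, $Z(\zeta)=0$ and $|Z_0(\zeta)|\ge1/B$.

**Lemma 3.3.** For every $B$ there is $N_0$ such that, if $(Z_0,Z)$ has a $B$-pole and $N\ge N_0$, then $\|Z_0(T)/Z(T)\|_A\ge(5/4)^N$.

*Proof.* See Appendix A.1. ∎

Here the numerator and denominator have spectral norms bounded independently of $N$. The growth of their ratio is an instance of the failure of norm-controlled inversion studied by Nikolski [16]. The next lemma supplies the poles.

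**Lemma 3.4.** Let $\rho\colon\mathbb R\to\mathbb R$ be convex and 1-Lipschitz, with $\rho(s)\to\infty$ as $|s|\to\infty$. Let $G,G'$ be jointly Gaussian, each standard, with correlation $t$. There are $r_0\ge1$ and $s_0>0$ such that, for every $r\ge r_0$, the functions

$$Z(t)=E\big[e^{-\rho(G)+rG'}\big],\qquad Z_0(t)=E\big[1_{[0,s_0]}(G)\,e^{-\rho(G)+rG'}\big]$$

extend to entire functions, and $Z(\zeta)=0\ne Z_0(\zeta)$ for some $|\zeta|\le1/20$.

*Proof.* The function $\Psi(\omega)=E[e^{-\rho(G)+\omega G}]$ is entire, with $|\Psi(\omega)|\le e^{-\min\rho}e^{|\omega|^2/2}$. Suppose it has no zero. By Hadamard's factorisation theorem it is then the exponential of a polynomial of degree at most two. The density proportional to $e^{-\rho(s)-s^2/2}$ is therefore Gaussian, so $\rho$ is a polynomial. This is impossible for a Lipschitz function that tends to infinity in both directions.

Let $\omega_0$ be a zero of $\Psi$, which is nonzero as $\Psi(0)>0$. Set $s_0=1/|\omega_0|$ and $r_0=\max\{1,20|\omega_0|\}$. For bounded $f$, conditioning on $G$ gives

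$$E[f(G)e^{rG'}]=e^{r^2(1-t^2)/2}E[f(G)e^{rtG}],$$

which is entire in $t$. Thus $Z$ vanishes at $\zeta=\omega_0/r$. Since $e^{\omega_0s}$ has positive real part for $s\in[0,s_0]$, we have $Z_0(\zeta)\ne0$. ∎

### 3.3 Robust Regression

Let $\rho$ be as in Lemma 3.4. A row $x=(x_1,x_2)$ consists of a covariate with $\|x_1\|\le1$ and a response $x_2\in\mathbb R$. The model is

$$\theta\sim\mathcal N(0,I_d),\qquad p(x_2\mid x_1,\theta)\propto\exp\big(-b\rho(x_2-x_1^\top\theta)\big).\tag{3}$$

It is $b$-regular. Examples include Laplace noise, Huber's loss and the smooth loss $\rho=\ln\cosh$.

**Theorem 3.5.** There is a constant $C$, depending only on $\rho$, with the following property. Let $1/b$ be a positive integer, $d\ge C$ and $n\ge C\sqrt d/b$. Every Gaussian sum algorithm with budget $\mu$ and error $\alpha$ in model (3) satisfies:

1. $\alpha\ge1-19\,d^{-0.3}e^{C\mu/b^2}$;
2. if $\alpha\le1/2$, then $\mu\ge C^{-1}b^2\min\{\ln(d/\alpha),d\}$.

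*Proof.* The limiting slope $\rho'(\infty)$ is positive. Choose an integer $q\ge1$ with $r=q\rho'(\infty)\ge r_0$, and put $m=q/b$. Unused rows will have covariate zero, and do not affect the posterior.

**One block.** Take a block of $N$ coordinates of $\theta$, and on this block let $s_u=u^\top\theta/\sqrt N$. Use $1/b$ copies of the row $(-u/\sqrt N,0)$ and $m$ copies of $(v/\sqrt N,y)$, with covariates supported on the block. Their likelihood is proportional to

$$e^{-\rho(s_u)}\,e^{q(\rho(y)-\rho(y-s_v))}.$$

As $y\to\infty$, the second factor tends to $e^{rs_v}$ and is bounded by $e^{q|s_v|}$. The posterior therefore converges in TV to the distribution $\pi_{u,v}$ with density proportional to $e^{-\rho(s_u)+rs_v}$ relative to the prior.

Under the prior, $s_u$ and $s_v$ are standard Gaussians with correlation $T(uv)$. For $S_u=\{s_u\in[0,s_0]\}$ we get $\pi_{u,v}(S_u)=F(uv)$, where $F=Z_0(T)/Z(T)$. By Lemmas 3.3 and 3.4,

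$$\Lambda:=\|F\|_A\ge(5/4)^N$$

whenever $N\ge N_0$, where $N_0\ge20$ depends only on $\rho$. Taking $y$ large, Corollary 3.2 gives

$$\mu\ge\frac N{20m^2}\quad\text{if }N_0\le N\le d\text{ and }\alpha\le2^{-N/2}.\tag{4}$$

**Many blocks.** Now take $N=\lfloor\frac12\log_2d\rfloor$ and $M=2^N$ disjoint blocks, which fit because $NM\le d$. Give block $j$ the rows above for independent uniform $u^j,v^j$. This uses at most $2m\sqrt d$ rows. With $w$ the witness of $F$, define

$$W_j=w(u^jv^j)\,1\{\text{block }j\text{ of }\theta\text{ lies in }S_{u^j}\},\qquad \bar W=\frac1M\sum_{j=1}^MW_j.$$

Suppose first that $\theta$ is drawn from the limiting posterior, which is a product over the blocks. By (2), the $W_j$ are independent with mean $\Lambda$ and variance at most $M$. Chebyshev's inequality gives $P(\bar W\le\Lambda/2)\le4/\Lambda^2$.

Suppose instead that $\theta$ is the output of the algorithm. We still have $EW_j^2\le M$. For $i\ne j$, condition on the rows of all other blocks. The datasets form a $2m$-split family indexed by $(u^i,u^j)$ and $(v^i,v^j)$, and the Fourier coefficients of $w\otimes w$ are bounded by one. Lemma 3.1 gives $|E[W_iW_j]|\le e^{16m^2\mu}$. Hence $E\bar W^2\le2e^{16m^2\mu}$, and

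$$P(\bar W>\Lambda/2)\le8e^{16m^2\mu}/\Lambda^2.$$

These bounds do not depend on $y$. Comparing the two cases and letting $y\to\infty$ yields $\alpha\ge1-12e^{16m^2\mu}/\Lambda^2$. Since $\Lambda^2\ge\frac{16}{25}d^{0.3}$, this proves claim 1.

For claim 2, claim 1 gives $\mu\ge cb^2\ln d$ for large $d$, with $c>0$ depending only on $\rho$. Now apply (4) with $N=\min\{d,\lfloor2\log_2(1/\alpha)\rfloor\}$, read as $N=d$ if $\alpha=0$, and average the two bounds. If this $N$ is below $N_0$, then $\ln(1/\alpha)$ is bounded and the first bound suffices. ∎

Claim 1 says that, for a fixed budget and fixed $b$, the worst-case error tends to one as $d$ grows.

### 3.4 Exact Sampling

The bound in Theorem 3.5 stops growing at $b^2d$, because a covariate holds only $d$ of the signs $u_j$. We next fit exponentially many signs into one concave log-likelihood, by assigning each sign to its own cell of the parameter space. The idea of independently switchable convex perturbations comes from Goyal and Rademacher [11]. We need exponentially many cells whose combined effect stays of constant size, which the following lemma provides.

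**Lemma 3.6.** Let $N$ be a power of two and $D=\lceil8\ln(2N)\rceil$. There are a set $\mathcal C$ of size $2N$ and functions $h,\gamma\colon\mathbb R^D\to[0,\infty)$ and $J\colon\mathbb R^D\to\mathcal C$ with the following properties.

1. For every $f\colon\mathcal C\to[-1,1]$, the function $\vartheta\mapsto h(\vartheta)+f(J(\vartheta))\gamma(\vartheta)$ is convex, $9\sqrt D$-Lipschitz and at least $\|\vartheta\|$.
2. Under the distribution $\nu\propto\exp(-2h(\vartheta)-\|\vartheta\|^2/2)$, the label $J$ is uniform and independent of $\gamma$.
3. The number $\sigma=(E_\nu\gamma^2)^{1/2}$ is at least $1/100$, and $\nu(\gamma\ge t\sigma)\le2^{-t}$ for $t\ge2$.

*Proof.* See Appendix A.2. ∎

Identify $\mathcal C$ with $[N]\times\{\pm1\}$ in any way, and set $f_u(j,\pm1)=\pm u_j$. For $\theta=(\theta^1,\dots,\theta^K)\in\mathbb R^{KD}$, define

$$s_u(\theta)=\frac1{\sigma\sqrt K}\sum_{i=1}^Kf_u(J(\theta^i))\,\gamma(\theta^i).$$

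These functions replace the linear forms of Section 3.3. Fix $r=r_0$ and $s_0$ from Lemma 3.4 with $\rho(s)=|s|$.

**Lemma 3.7.** There are absolute constants $K\ge(100r)^2$ and $B$ such that, for every power of two $N$, some pair $(\tilde Z_0,\tilde Z)$ with a $B$-pole satisfies

$$E_{\nu^{\otimes K}}\big[e^{-|s_u|+rs_v}\big]=\tilde Z(T(uv)),\qquad E_{\nu^{\otimes K}}\big[1_{[0,s_0]}(s_u)\,e^{-|s_u|+rs_v}\big]=\tilde Z_0(T(uv))$$

for all $u,v\in\{\pm1\}^N$.

*Proof.* See Appendix A.3. ∎

**Theorem 3.8.** There is an absolute constant $C$ with the following property. Let $0<b\le1$, let $N\ge C$ be a power of two, and let $d\ge C\ln N$ and $n\ge C\sqrt d/b$. There is a $b$-regular model on $\mathbb R^d$, with log-likelihood smooth in $\theta$, in which every Gaussian sum algorithm with error $2^{-N/2}$ has budget

$$\mu\ge\frac{b^2N}{C\ln N}.$$

In particular, for all large $d$ and $n\ge C\sqrt d/b$, there is such a model in which exact sampling requires $\mu\ge b^2e^{d/(2C)}$.

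*Proof.* For large enough $C$ we have $KD\le d$. The likelihood will involve only the first $KD$ coordinates, which we denote by $\theta$. Define

$$V_u(\theta)=\sum_{i=1}^Kh(\theta^i)+|s_u(\theta)|,\qquad V_v'(\theta)=\sum_{i=1}^Kh(\theta^i)-rs_v(\theta).$$

We have $1/(\sigma\sqrt K)\le r/(\sigma\sqrt K)\le1$. So $V_v'$ is a sum over blocks of functions from Lemma 3.6(1), and $V_u$ is the maximum of two such sums. Each is convex, $9\sqrt{KD}$-Lipschitz and at least $\|\theta\|$.

Let $m=\lceil9\sqrt{KD}/b\rceil$. In our model, a row is a blank symbol with probability $1/2$. Otherwise it is a pair $(V,x_2)$, where $V$ is uniform on the finite list of functions $V_u,V_v'$, and $x_2\in\mathbb R^{KD}$ has density proportional to $\exp(-V(\theta-x_2)/m)$. The normalising constant is finite and independent of $\theta$, so the model is $b$-regular.

Let $X(u,v)$ contain $m$ copies of $(V_u,0)$, $m$ copies of $(V_v',0)$ and blank rows. This is an $m$-split family. Its posterior $\pi_{u,v}$ has density proportional to $e^{-|s_u|+rs_v}$ relative to $\nu^{\otimes K}$. By Lemmas 3.7 and 3.3, the sets $S_u=\{s_u\in[0,s_0]\}$ satisfy $\pi_{u,v}(S_u)=F(uv)$ with $\|F\|_A\ge(5/4)^N$.

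To make the model smooth, convolve each $V$ with a narrow centred Gaussian. This preserves convexity, the Lipschitz constant and the lower bound. It changes $V$ uniformly by as little as we wish, so we can keep each posterior within TV distance $2^{-N/2}$ of $\pi_{u,v}$. Corollary 3.2 now gives

$$\mu\ge\frac N{20m^2}\ge\frac{b^2N}{2000KD},$$

which is the first claim. For the second, take the largest power of two $N$ with $C\ln N\le d$. Then $\mu\ge b^2e^{d/C}/(2d)$. ∎

## 4 Comparison with Algorithms

### 4.1 Langevin Dynamics

The next bound follows the trajectory analysis of [9]. We add a cooling phase, which keeps the budget independent of $n$ and gives an explicit constant.

**Theorem 4.1.** For every $b$-regular model, every $n$ and every $\alpha\in(0,1)$, there is a Gaussian sum algorithm with error $\alpha$ and budget $b^2\ln(9\sqrt d/\alpha)$.

*Proof.* Let $\ell(x,\cdot)$ be the convolution of $\ln p(x\mid\cdot)$ with $\mathcal N(0,s^2I)$. It is concave and $b$-Lipschitz, its gradient is $(b/s)$-Lipschitz, and it is within $bs\sqrt d$ of the log-likelihood. Put $U(\theta)=\|\theta\|^2/2-\sum_{x\in X}\ell(x,\theta)$ and $\pi\propto e^{-U}$. Choose $s$ so that $\pi$ is within TV distance $\alpha/4$ of $\pi_X$ for all $X$. The minimiser $\theta^*$ of $U$ has norm at most $nb$.

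Let $\beta_t=\max\{1,e^{-t}\}$, and consider

$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt{2\beta_t}\,dW_t,\qquad t\in[-t_0,t_1],\qquad\theta_{-t_0}=0.$$

By Itô's formula and strong convexity, $e(t)=E\|\theta_t-\theta^*\|^2$ satisfies $e'\le-2e+2d\beta_t$. Thus $e(0)\le e^{-2t_0}n^2b^2+2d\le3d$ for large $t_0$. Integration by parts gives $E_\pi\|\theta-\theta^*\|^2\le d$. The squared 2-Wasserstein distance $\mathcal W^2$ between the law of $\theta_0$ and $\pi$ is therefore at most $8d$.

For $t\ge0$ the process is the Langevin diffusion of a 1-strongly convex potential. The reverse transport inequality [1] states that

$$\mathrm{KL}(\mathrm{law}(\theta_{t_1})\,\|\,\pi)\le\frac{\mathcal W^2}{2(e^{2t_1}-1)}.$$

Taking $e^{2t_1}=1+8d/\alpha^2$, Pinsker's inequality bounds the TV distance by $\alpha/2$.

The algorithm is the Euler scheme for this process. On a time interval $H$ of length $\eta$, it updates

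$$\theta\leftarrow(1-\eta)\theta+\eta\sum_{x\in X}\nabla\ell(x,\theta)+\mathcal N\Big(0,\,2I\int_H\beta_t\,dt\Big).$$

This is one Gaussian sum query. By the Cauchy–Schwarz inequality, its cost in (1) is at most $b^2\eta^2/\int_H\beta_t\,dt\le b^2\int_H\beta_t^{-1}dt$. The total is at most $b^2(1+t_1)\le b^2\ln(9\sqrt d/\alpha)$, whatever the step size.

Let $t^-$ be the last grid point before $t$. By Girsanov's theorem, the KL divergence of the diffusion from the interpolated scheme is at most

$$\frac14\int_{-t_0}^{t_1}E\|\nabla U(\theta_t)-\nabla U(\theta_{t^-})\|^2dt=O(\eta).$$

This is uniform in $X$, since $\nabla U$ is $(1+nb/s)$-Lipschitz and $\|\nabla U(0)\|\le nb$. A small enough $\eta$ adds at most $\alpha/4$ to the error. ∎

**Corollary 4.2.** There is an absolute constant $C$ such that the following holds for $0<b\le1$, $d\ge C$, $n\ge C\sqrt d/b$ and $e^{-d}\le\alpha\le1/2$. The smallest budget that allows error $\alpha$ in every $b$-regular model is within a factor $C$ of $b^2\ln(d/\alpha)$.

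*Proof.* Combine Theorem 4.1 with Theorem 3.5, applied with $\rho=\ln\cosh$ and Lipschitz constant $1/\lceil1/b\rceil\in[b/2,b]$. ∎

### 4.2 DP-HMC

DP-HMC proposes a move from $z=(\theta,p)$ to $z'=(\theta',p')$ with a kernel $\mathcal Q$ that is reversible for Lebesgue measure [19, Corollary 3.2]. Let $\pi^*$ be the joint target density. Without clipping, the move is accepted with probability

$$\min\Big\{1,\frac{\pi^*(z')}{\pi^*(z)}e^{\xi-\sigma_l^2/2}\Big\},\qquad\xi\sim\mathcal N(0,\sigma_l^2),\qquad\sigma_l=2\tau_lb_l\|\theta'-\theta\|.$$

Here $b_l$ is the clip bound and $\tau_l$ is the noise parameter. After $k$ iterations, the budget $\mu$ of [19, Theorem 3.5] is at least $k/(2\tau_l^2)$.

**Proposition 4.3.** Run DP-HMC with fixed tuning parameters and $b_l\ge b$ in a differentiable $b$-regular model, from $\theta_0\sim\pi_X$. With $\mu$ as above,

$$E\|\theta_k-\theta_0\|^2\le\frac{4\mu}{eb^2}.$$

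Suppose also that $\pi_X=\mathcal N(0,I_d)$ and $d\ge32$. If the TV distance between the law of $\theta_k$ given $\theta_0$ and $\pi_X$ is at most $1/2$ on average, then $\mu\ge b^2d/6$.

*Proof.* Since $\min\{1,a\}\le\sqrt a$, the acceptance probability averaged over $\xi$ is at most $\sqrt{\pi^*(z')/\pi^*(z)}\,e^{-\sigma_l^2/8}$. Therefore

$$E\|\theta_1-\theta_0\|^2\le\Big(\sup_{a\ge0}ae^{-\tau_l^2b_l^2a/2}\Big)\int dz\,\mathcal Q(z,dz')\sqrt{\pi^*(z)\pi^*(z')}\le\frac2{e\tau_l^2b^2}.$$

The integral is at most one by the AM–GM inequality and the reversibility of $\mathcal Q$.

The chain $(\theta_i)$ is reversible, and $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$. The spectral theorem thus gives $E\|\theta_k-\theta_0\|^2\le kE\|\theta_1-\theta_0\|^2$, proving the first claim.

By Chebyshev's inequality, two independent standard Gaussian vectors have squared distance at least $d$ with probability at least $1-8/d\ge3/4$. The TV assumption then forces $E\|\theta_k-\theta_0\|^2\ge d/4$, and the second claim follows. ∎

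No choice of step size, trajectory length, mass matrix or gradient noise avoids this factor $d$. It comes from the acceptance test and its accounting.

## 5 Discussion

**Limitations.** Our lower bounds concern the budget that composition certifies. The true privacy loss of the output can be much smaller, as Theorem 2.3 shows. They do not cover amplification by subsampling, queries that are not sums, or budgets that hold only in expectation. An algorithm that exceeds budget $\mu$ with probability at most $\beta$ on every dataset can be stopped just before doing so. The bounds then apply with $\alpha+\beta$ in place of $\alpha$.

The bounds are also worst-case over datasets, and our hard datasets are not typical draws from their models. The model of Theorem 3.8 is artificial, and its rows take exponentially many bits to describe. For regression we only prove that exact sampling needs budget $\Omega(b^2d)$. We have not optimised the constants, or the number of gradient evaluations in Theorem 4.1.

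**Future research.** For $\alpha<e^{-d}$, Theorems 3.8 and 4.1 leave a gap of a factor $\ln\ln(1/\alpha)$, as long as $\ln(1/\alpha)\le e^{cd}$ for a small constant $c$. We do not know whether some finite budget always suffices for exact sampling in a fixed dimension.

It would also be useful to have a practical Metropolis-adjusted chain that attains Corollary 4.2. Proposition 4.3 shows that this requires changing the acceptance test of DP-HMC or its accounting.

## 6 Conclusion

We studied Gaussian sum algorithms, which include DP-HMC, on worst-case datasets from $b$-regular models with $b\le1$, large $d$ and enough rows. Section 4 showed that the factor $d$ in the budget of DP-HMC can be replaced by $\ln(d/\alpha)$. Section 3 showed that no algorithm in the class does better in general for $e^{-d}\le\alpha\le1/2$. It also showed that an exact sample can require a budget exponential in $d$, although the privacy cost of that sample does not depend on $d$.

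## References

[1] J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

[2] J. M. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

[3] A. Bertazzi, T. Johnston, G. O. Roberts and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*, 2025.

[4] N. S. Chatterji, P. L. Bartlett and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 28(2), 2022.

[5] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[6] A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

[7] R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

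[8] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[9] A. Ganesh, A. Thakurta and J. Upadhyay. Differentially private sampling from Rashomon sets, and the universality of Langevin diffusion for convex optimization. arXiv:2204.01585.

[10] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022. arXiv:2203.00263.

[11] N. Goyal and L. Rademacher. Learning convex bodies is hard. *COLT*, 2009.

[12] A. Koskela, M. Tobaben and A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.

[13] E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.

[14] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34(3), 2009.

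[15] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[16] N. Nikolski. In search of the invisible spectrum. *Annales de l'Institut Fourier*, 49(6), 1999.

[17] NIST Digital Library of Mathematical Functions, §5.12.

[18] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

[19] O. Räisä, A. Koskela and A. Honkela. Differentially private Hamiltonian Monte Carlo. arXiv:2106.09376, 2021.

[20] D. M. Sommer, S. Meiser and E. Mohammadi. Privacy loss classes: The central limit theorem in differential privacy. *PoPETs*, 2019(2).

[21] T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.

[22] Y.-X. Wang, S. E. Fienberg and A. J. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

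[23] C. N. Yang and T. D. Lee. Statistical theory of equations of state and phase transitions. I. *Physical Review*, 87(3), 1952.

[24] S. Yıldırım and B. Ermiş. Exact MCMC with differentially private moves. *Statistics and Computing*, 29(5), 2019.

## A Deferred Proofs

### A.1 Proof of Lemma 3.3

Let $F=Z_0(T)/Z(T)$ and $R=1/(T-\zeta)$. The latter is defined because $\zeta\notin[-1,1]$. We reduce the claim to a bound on $\|R\|_A$, and then prove that bound.

If $f$ is entire and $|f|\le B'$ on $|t|=2$, Cauchy's estimate bounds its $j$th Taylor coefficient by $B'2^{-j}$. Hence $\|f(T)\|_A\le2B'$. The entire functions

$$f_1(t)=\frac{Z(t)}{t-\zeta},\qquad f_2(t)=\frac{Z_0(t)-Z_0(\zeta)}{t-\zeta}$$

are bounded by $B$ and $2B$, respectively, on that circle. Since $Z_0(\zeta)R=f_1(T)F-f_2(T)$, we obtain

$$\|R\|_A\le2B^2(\|F\|_A+2).\tag{5}$$

For real $s$, define

$$H(s)=E\big[Re^{iNs(T-\zeta)}\big]=e^{-iN\zeta s}\sum_I\hat R(I)(i\sin s)^{|I|}(\cos s)^{N-|I|}.$$

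Put $\kappa=e^{\pi/40}/\sqrt2<0.765$. The second expression shows that $|H(\pm\pi/4)|\le\kappa^N\|R\|_A$. The first shows that

$$H'(s)=iN(\cos s)^Ne^{-iN\zeta s}.$$

The function $e^{s/10}\cos s$ decreases on $[\pi/4,\pi/2]$, so $|H'(s)|\le N\kappa^N$ for $\pi/4\le|s|\le\pi/2$. Consequently,

$$\Big|\int_{-\pi/2}^{\pi/2}H'(s)\,ds\Big|\le2\kappa^N\|R\|_A+\frac\pi2N\kappa^N.\tag{6}$$

Cauchy's beta integral [17, Eq. 5.12.5] states that

$$\int_{-\pi/2}^{\pi/2}(\cos s)^Ne^{-iN\zeta s}\,ds=\frac{\pi\,N!}{2^N\,\Gamma\big(1+\frac{N(1+\zeta)}2\big)\Gamma\big(1+\frac{N(1-\zeta)}2\big)}.$$

Let $p=(1+\operatorname{Re}\zeta)/2$. Since $|\Gamma(x+iy)|\le\Gamma(x)$ for $x>0$, the product of the gamma functions has modulus at most

$$(N+1)!\int_0^1s^{Np}(1-s)^{N(1-p)}ds\le(N+1)!\,\big(p^p(1-p)^{1-p}\big)^N.$$

The weighted AM–GM inequality gives $p^p(1-p)^{1-p}\le p^2+(1-p)^2\le1.01/2$. The left side of (6) is therefore at least $\frac{\pi N}{N+1}1.01^{-N}\ge\frac\pi21.01^{-N}$. It follows that

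$$\|R\|_A\ge\frac\pi4\big((1.01\kappa)^{-N}-N\big)\ge\frac\pi4\big(1.29^N-N\big).$$

Together with (5), this gives $\|F\|_A\ge(5/4)^N$ once $N$ is large in terms of $B$. ∎

### A.2 Proof of Lemma 3.6

**Construction.** We use the Gilbert–Varshamov argument. Take a maximal subgroup of $\{\pm1\}^D$ with minimum Hamming distance at least $D/4$. Every point of the cube is at distance less than $D/4$ from it, since otherwise that point could be adjoined. By Hoeffding's inequality, each ball of this radius contains at most a fraction $e^{-D/8}$ of the cube. The subgroup thus has at least $e^{D/8}\ge2N$ elements.

Let $\mathcal C$ be a subgroup of it with exactly $2N$ elements. Distinct $c,c'\in\mathcal C$ satisfy $c^\top c'\le D/2$. Let $\lambda_1\ge\lambda_2$ be the two largest of the numbers $c^\top\vartheta$, $c\in\mathcal C$. Let $J(\vartheta)$ attain the maximum, with ties broken by a fixed order. Set

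$$\gamma=\lambda_1-\lambda_2,\qquad h=3\lambda_1+\lambda_2+5\sqrt D\,\|\vartheta\|.$$

**Property 1.** We claim that

$$h+f(J)\gamma=5\sqrt D\,\|\vartheta\|+\max_{c\ne c'}\big[(3+f(c))\,c+(1-f(c))\,c'\big]^\top\vartheta.$$

For $c=J$, the best $c'$ gives $(3+f(J))\lambda_1+(1-f(J))\lambda_2$, which is at least $2\lambda_1+2\lambda_2$. For $c\ne J$, the value is at most $(3+f(c))\lambda_2+(1-f(c))\lambda_1\le2\lambda_1+2\lambda_2$. This proves the claim. The maximum is over linear functions of norm at most $4\sqrt D$, so property 1 follows.

**Property 2.** Coordinatewise multiplication by $c\in\mathcal C$ preserves $h$, $\gamma$ and $\nu$. Outside the null set of ties, it replaces $J$ by $cJ$. Hence $J$ is uniform given $\gamma$.

**Property 3.** As $h$ is nondecreasing along rays, $\|\vartheta\|$ is stochastically smaller under $\nu$ than under $\mathcal N(0,I_D)$. Markov's inequality gives $\nu(\|\vartheta\|\le2\sqrt D)\ge3/4$.

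Translate the set $\{J=c,\ \|\vartheta\|\le2\sqrt D\}$ by $c/(25D)$. This raises $c^\top\vartheta$ by $1/25$ and every other $c'^\top\vartheta$ by at most $1/50$. The image thus lies in $\{J=c,\ \gamma\ge1/50\}$. The translation raises $2h+\|\vartheta\|^2/2$ by at most

$$\frac{18}{25}+\frac2{25}+\frac1{1250}<1.$$

Summing over $c$ gives $\nu(\gamma\ge1/50)\ge3/(4e)>1/4$, so $\sigma\ge1/100$.

For $t\ge0$ and any fixed $c\in\mathcal C$, symmetry gives

$$\nu(\gamma\ge t)=2N\,\nu\big((c-c')^\top\vartheta\ge t\text{ for all }c'\ne c\big).$$

The density of $\nu$ is log-concave, and the event is convex in $(t,\vartheta)$. Marginals of log-concave functions are log-concave [18], so this probability is log-concave in $t$. It equals one at $t=0$, and is at most $1/4$ at $t=2\sigma$ by Markov's inequality. Hence $\nu(\gamma\ge t\sigma)\le4^{-t/2}$ for $t\ge2$. ∎

### A.3 Proof of Lemma 3.7

Let $\gamma_1,\dots,\gamma_K$ be independent copies of $\gamma/\sigma$ under $\nu$. For $t\in[-1,1]$, let $(e_i,e_i')$ be independent pairs of uniform signs with correlation $t$, independent of the $\gamma_i$. Put

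$$s=\frac1{\sqrt K}\sum_i\gamma_ie_i,\qquad s'=\frac1{\sqrt K}\sum_i\gamma_ie_i',\qquad\eta_i=\frac{r\gamma_i}{\sqrt K}.$$

By Lemma 3.6(2), the pair $(s_u,s_v)$ under $\nu^{\otimes K}$ has the law of $(s,s')$ with $t=T(uv)$.

Let $f$ be either $e^{-|\cdot|}$ or $1_{[0,s_0]}e^{-|\cdot|}$. Averaging over the $e_i'$ gives

$$E[f(s)e^{rs'}]=E\Big[f(s)\prod_{i=1}^K(\cosh\eta_i+te_i\sinh\eta_i)\Big].$$

The right side is a polynomial in $t$. We call it $\tilde Z$ and $\tilde Z_0$ for the two choices of $f$. The identities of the lemma hold, and $\tilde Z>0$ on $[-1,1]$.

For $K\ge(100r)^2$, the tail bound in Lemma 3.6(3) gives $E\sinh^2\eta_1\le E[\eta_1^2e^{2\eta_1}]\le C_1/K$, with $C_1$ absolute. By the Cauchy–Schwarz inequality, for all complex $t$,

$$\max\{|\tilde Z(t)|,|\tilde Z_0(t)|\}\le\big(1+(1+|t|^2)E\sinh^2\eta_1\big)^{K/2}\le e^{C_1(1+|t|^2)/2}.\tag{7}$$

Similarly, $Ee^{2rs'}=(1+2E\sinh^2\eta_1)^K\le e^{2C_1}$.

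Now let $K\to\infty$, with $N$ depending on $K$ in an arbitrary way. The $\gamma_i$ have second moment one and uniformly bounded third moments. By Lyapunov's central limit theorem, $(s,s')$ converges in law to a pair of standard Gaussians with correlation $t$. The function $f$ is bounded with at most two discontinuities, and $e^{rs'}$ is uniformly integrable. Thus $\tilde Z\to Z$ and $\tilde Z_0\to Z_0$ on $[-1,1]$, where $Z,Z_0$ are the functions of Lemma 3.4 for $\rho=|\cdot|$.

By (7) and Vitali's theorem, the convergence is locally uniform on $\mathbb C$. By Hurwitz's theorem, $\tilde Z$ has zeros converging to the zero $\zeta$ of Lemma 3.4, where $|\zeta|\le1/20$. The values of $\tilde Z_0$ at these zeros converge to $Z_0(\zeta)\ne0$. So $(\tilde Z_0,\tilde Z)$ has a $B$-pole for all large $K$ along the sequence, with

$$B=\max\{e^{5C_1/2},\,2/|Z_0(\zeta)|\}.$$

If arbitrarily large $K$ failed for some $N$, these failures would form a sequence contradicting this conclusion. Hence one $K$ works for every $N$. ∎
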